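\documentclass[leqno]{amsart}
\usepackage{amssymb,stmaryrd}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\jp}[1]{\llbracket #1\rrbracket}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}

\title[Stable but suboptimal lenses]{Stable but suboptimal lenses in unregularized shape optimization for nonlinear ultrasound focusing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of shaping an acoustic lens so that the pressure in a distant focal region matches a target, with no regularization. The pressure solves Westervelt's equation in two or three dimensions, with a small excitation that is smooth in time. Tracking problems of this kind are usually regarded as ill-posed. We prove that, for a generic excitation, every smooth lens with connected exterior is a limit of lenses that are local minimizers with $H^{1/2}$-coercive shape Hessian for suitable targets. These minimizers persist under $L^2$ perturbations of the target. In the plane, with exact state solves, splines of degree $p$ with $N$ knots reach their cost up to $O(N^{-2p-1})$. We then suppose that the ratio of squared sound speed to diffusivity differs between lens and fluid. For every admissible excitation and a generic target, we show that each coercive minimizer can be improved by a smooth deformation supported in an arbitrarily small ball.
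\end{abstract}
\maketitle

\section{Introduction}
In lithotripsy and in ultrasound surgery, an acoustic lens concentrates a strong pressure pulse in a small region of the body. The shape of the lens decides how well this succeeds, and the amplitudes call for a nonlinear model of sound propagation. First-order shape calculus for such models was developed in \cite{KP,NK}. Muhr, Nikoli\'c, Wohlmuth and Wunderlich \cite{MNWW} built an isogeometric gradient method on it, minimizing the $L^2$ distance between the Westervelt pressure and a target over a focal region $D$.

There are good reasons to expect this problem to be unstable. For compactly supported tracking functionals and the Poisson equation, the shape Hessian fails to be $H^{1/2}$-coercive at critical shapes \cite{EH,EHS}. For the transmission problem of impedance tomography it is compact at a shape that fits the data \cite{ADK}. Later work on acoustic lenses adds a perimeter term \cite{GMN}. Nevertheless, \cite[Remark~1]{MNWW} reports that the computations needed no regularization, and leaves the stability question open. The experiments in \cite[Section~7]{MNWW} also show quadratic splines outperforming linear ones, and the method stopping at a local minimum that is not global.

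The aim of this work is to decide whether the unregularized problem has stable minimizers, and whether they are optimal. We call a smooth critical lens \emph{stable} if its shape Hessian is $H^{1/2}$-coercive. Throughout, the excitation is small, smooth in time and flat at $t=0$, smooth lenses have connected exterior, and the two media differ in sound speed or diffusivity. ``Generic'' is meant in the sense of Baire. There are two main results.

First, \emph{for a generic excitation, the lenses that are stable for some target are dense among all smooth lenses} (Theorem~\ref{thm:dense}). The target may be arbitrarily close to the pressure that the lens produces. The reason is that a nonzero residual contributes a first-order operator to the Hessian, and the symbol of this operator can be positive while the shape gradient vanishes. Stable lenses depend smoothly on the target, are strict minimizers in a Lipschitz neighborhood, and are approximated quasi-optimally by splines in that neighborhood.

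Second, \emph{if $c^2/b$ differs between the media, then for every excitation and a generic target no stable lens is a global minimizer} (Theorem~\ref{thm:rough}). Here $c$ is the sound speed and $b$ the diffusivity; the materials in \cite{MNWW} satisfy the hypothesis. The cost can be lowered inside any ball centered on the lens surface.

We know of no earlier coercivity result for a tracking functional observed away from a material interface. For the two-phase torsion energy, the second variation at concentric balls was analyzed in \cite{Cav}. The passage from coercivity to quadratic growth and to convergence of discretizations follows \cite{DL,EHS}; we carry it out in the Lipschitz norm, so that polygons are included. Variations in thin strips go back to Lurie \cite{Lurie}; see \cite{BFV} for thin inclusions. That such strong variations force an extra equation on an interface was shown for variational integrals by Grabovsky and Truskinovsky \cite{GT}. Our contribution there is to prove that the extra equation generically fails.

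Section~\ref{sec:setting} fixes the model and establishes the well-posedness that we need. Section~\ref{sec:calc} provides the shape calculus, and Section~\ref{sec:hess} analyzes the Hessian. The two main theorems are proved in Sections~\ref{sec:exist} and~\ref{sec:rough}.

\section{Problem setting}\label{sec:setting}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\Gamma_n\subset\partial\Omega$ be nonempty and relatively open, and $\Gamma_a=\partial\Omega\setminus\Gamma_n$. The focal region $D$ is nonempty and open with $\overline D\subset\Omega$, and $D_T=D\times(0,T)$.

A \emph{lens} is a measurable set $L$ with $\overline L\subset\Omega\setminus\overline D$. It is \emph{smooth} if it is nonempty and open, its boundary $\Gamma$ is $C^\infty$, and $\Omega\setminus\overline L$ is connected. Then $n$ is its outer normal. Smooth lenses carry the $C^\infty$ topology of normal graphs, which is second countable.

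The coefficients $c,b,k$ equal $c_l,b_l,k_l$ in $L$ and $c_f,b_f,k_f$ in the fluid, where
\[
c_i,b_i>0,\qquad k_i\in\mathbb R,\qquad (b_l,c_l)\ne(b_f,c_f).
\]
We write $\jp v=v_l-v_f$. As in \cite{MNWW}, the pressure solves
\[
\begin{cases}
\partial_t^2(u-ku^2)-\dv(c^2\nabla u+b\nabla\dot u)=0&\text{in }\Omega\times(0,T),\\
\partial_nu=g\ \text{ on }\Gamma_n,\qquad \dot u+c\,\partial_nu=0\ \text{ on }\Gamma_a,
\end{cases}
\]
with zero initial data.

Put $V=H^1(\Omega)$. Let $H^\ell_+(Z)$ consist of the $Z$-valued functions on $(0,T)$ whose extension by zero to $t<0$ is $H^\ell$, and let $C^\infty_+=\bigcap_\ell H^\ell_+$. The subscript $-$ denotes the time-reversed spaces. We use the bilinear pairing $\langle v,w\rangle=\int_0^Tv\cdot w\,dt$, and a star on an operator means transposition.

Let $\partial_t^{-1}v=\int_0^tv$ and $B=b+c^2\partial_t^{-1}$. For $(\beta,\gamma)\in\mathbb C^2\setminus\{0\}$, the operator $\beta+\gamma\partial_t^{-1}$ is injective on every $L^2(0,t)$. If $\beta\neq0$ it is invertible on every $H^\ell_+$. All these operators commute. Set
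\[
\kappa=B_lB_f^{-1},\qquad S=(B_l+B_f)^{-1},\qquad K=\jp BS .
\]
We call the media \emph{proportional} if $c_l^2/b_l=c_f^2/b_f$. In that case $\kappa$ and $K$ are numbers, with $0<\kappa\ne1$ and $K\ne0$. Otherwise neither has an eigenvalue on any $L^2(0,t)$.

Integrating once in time leads to the equation
\begin{equation}\label{state}
\varrho\,\partial_t(u-ku^2)-\dv(MB\nabla u)=\rho+B_fg
\end{equation}
with $\varrho=1$, $M=\mathrm{Id}$ and $\rho=0$. Equations of this type are understood in $V^*$, with zero initial data and with the term $\int_{\Gamma_a}(c_fu+\frac{b_f}{c_f}\dot u)\phi$ on the left. The source $B_fg$ acts by integration over $\Gamma_n$. To include deformed lenses, we allow measurable $\varrho(x)$ and symmetric $M(x)$ within $L^\infty$ distance $1/2$ of $1$ and $\mathrm{Id}$.

\subsection{Well-posedness of the state problem}
\begin{lemma}\label{lem:lin}
Let $\mu\in C^\infty([0,T];L^\infty(\Omega))$ have a positive lower bound. The equation $\partial_t(\mu w)-\dv(MB\nabla w)=f$ is uniquely solvable, and for $\ell\ge0$
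\[
\|w\|_{H^\ell_+(V)}\le C\|f\|_{H^\ell_+(V^*)},\qquad \|w\|_{H^{\ell+1}_+(L^2)}\le C\|f\|_{H^\ell_+(L^2)} .
\]
The constants depend on $\mu$ only through its bounds, and not on the lens. The same holds for the transposed equation in the spaces $H^\ell_-$.
\end{lemma}
\begin{proof}
Test the Galerkin approximations with $w$ for the first estimate and with $\dot w$ for the second. In the second case integrate the memory term by parts in time. Gronwall's inequality gives the case $\ell=0$. The other cases follow by differentiating in time.
\end{proof}

Well-posedness was an assumption in \cite{MNWW}. We need it uniformly in the lens.

\begin{proposition}\label{prop:wp}
There is $\varepsilon_0>0$, independent of $L,\varrho,M$, with the following property. If $g\in C^\infty_+(L^4(\Gamma_n))$, $\rho\in C^\infty_+(L^2)$ and
\begin{equation}\label{small}
\max(|k_l|,|k_f|)\,\big(\|g\|_{H^3(L^4)}+\|\rho\|_{H^3(L^2)}\big)<\varepsilon_0,
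\end{equation}
then \eqref{state} has a solution $u\in C^\infty_+(V\cap L^\infty)$ with $|ku|\le1/8$, bounded in this space independently of $L$. It is unique among solutions in $H^1_+(V)$ with $|ku|\le1/2$, and it depends smoothly on $(\varrho,M,k_l,k_f,g,\rho)$.
\end{proposition}
\begin{proof}
Let $X=H^3_+(L^2)\cap H^2_+(V)\cap H^1_+(L^\infty)$. We first take $k=0$ and show that the solution operator maps $(\rho,g)\in H^2_+(L^2)\times H^3_+(L^4)$ boundedly to $X$, smoothly in $(\varrho,M)$.

Extend the data past $T$ and take the Laplace transform on a line $\operatorname{Re}s=s_0$ with $s_0$ large. The resulting forms are affine in $(\varrho,M)$. They are uniformly bounded, and uniformly coercive in modulus, for the squared norm
\[
|s|\big(\|w\|^2_{L^2(\Omega)}+\|w\|^2_{L^2(\Gamma_a)}\big)+\|\nabla w\|^2_{L^2}.
\]
The Lax--Milgram and Paley--Wiener theorems give the claim for $H^3_+(L^2)\cap H^2_+(V)$.

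For the $L^\infty$ bound we use the Morrey form of the De Giorgi--Nash estimate \cite{GR,Gr}. There are $\lambda\in(d-2,d)$ and $C$, depending only on $\Omega$ and the ellipticity bounds, such that
\[
\int_\Omega(bM\nabla v\cdot\nabla\phi+v\phi)=\int_\Omega(F\cdot\nabla\phi+f_0\phi)+\int_{\partial\Omega}f_1\phi\qquad(\phi\in V)
\]
implies $\|v\|_{L^\infty}+\|\nabla v\|_{L^{2,\lambda}}\le C(\|F\|_{L^{2,\lambda}}+\|f_0\|_{L^2}+\|f_1\|_{L^4})$. Our solution satisfies this equation with $F=-c^2M\nabla\partial_t^{-1}u$, $f_0\in H^1_+(L^2)$ and $f_1\in H^1_+(L^4(\partial\Omega))$. Thus $u=u_0+\mathcal K\partial_t^{-1}u$, where $\mathcal K$ is bounded both on $V$ and for the norm just estimated. The Neumann series of this Volterra equation converges in both norms. This proves the claim for $X$.

The map $(v,w)\mapsto\partial_t(vw)$ is bounded from $X\times X$ to $H^2_+(L^2)$, by the Leibniz rule and $V\subset L^4$. The contraction principle and the implicit function theorem therefore give a solution in $X$ that depends smoothly on the data, with $|ku|\le C\varepsilon_0$. The solution map commutes with time delays. Differentiating with respect to the delay gives all higher time derivatives, with their bounds and smooth dependence.

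If $u_1$ is another solution, then $z=\partial_t^{-1}(u-u_1)$ solves $\varrho(1-k(u+u_1))\dot z-\dv(MB\nabla z)=0$. Testing with $\dot z$ gives $z=0$.
\end{proof}

We call $g$ \emph{admissible} if it satisfies \eqref{small} with $\rho=0$. The admissible excitations form an open subset of the Fr\'echet space $C^\infty_+(L^4(\Gamma_n))$.

\subsection{The shape optimization problem}
For a target $u_d\in L^2(D_T)$, the cost is
\[
J(L)=\|u(L)-u_d\|^2_{L^2(D_T)} .
\]
As a tool, we also allow a source $\rho$ in \eqref{state} and add $\int_\Omega\langle\rho^*,u\rangle\,dx$ to $J$. Here $\rho$ and $\rho^*$ are smooth on $\overline\Omega\times[0,T]$, and flat at $t=0$ and $t=T$ respectively. The data are then $\pi=(k_l,k_f,g,\rho,\rho^*,u_d)$, subject to \eqref{small}. Sections~\ref{sec:calc} and~\ref{sec:hess} hold for such data. The two main theorems concern $\rho=\rho^*=0$.

\subsection{The adjoint problem}
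With $\mu=1-2ku$, the linearized operator and its transpose are
\[
\cP w=\partial_t(\mu w)-\dv(B\nabla w),\qquad \cP^*q=-\mu\dot q-\dv(B^*\nabla q).
\]
Let $q[r]$ solve $\cP^*q=r$ with zero final data. Functions on $D_T$ are extended by zero. The \emph{adjoint state} is $q=q[2(u-u_d)\chi_D+\rho^*]$. The adjoint variable of \cite{MNWW} is $\int_t^Tq$.

\section{Shape calculus}\label{sec:calc}
Fix a smooth lens $L$, a closed tubular neighborhood $\cN\subset\Omega\setminus\overline D$ of $\Gamma$, and $0<\alpha<1/2$. For a small Lipschitz field $\Theta$ supported in $\cN$, put
\[
F=\mathrm{id}+\Theta,\quad I_\Theta=\det DF,\quad A_\Theta=DF^{-T},\quad M_\Theta=I_\Theta A_\Theta^TA_\Theta,\quad \rho_\Theta=I_\Theta\,\rho\circ F .
\]
Let $u^\Theta,q^\Theta$ be the state and adjoint state of $F(L)$, composed with $F$. Then $\mathcal E(\Theta,u^\Theta)=0$, where
\[
\mathcal E(\Theta,v)=I_\Theta\partial_t(v-kv^2)-\dv(M_\Theta B\nabla v)-\rho_\Theta-B_fg .
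\]
By Proposition~\ref{prop:wp}, $J(\Theta):=J(F(L))$ is smooth near $0$ in $W^{1,\infty}$.

Let $E_0$ be the usual extension from $\Gamma$ to $\cN$. In charts it is $\int h(x'+x_dy)\eta(y)\,dy$ times a cutoff, with a mollifier $\eta$. It is bounded from $H^{1/2}$ to $H^1$, and it preserves $W^{1,\infty}$, $C^{1,\alpha}$ and $C^\infty$. Extend $n$ smoothly and put $Eh=(E_0h)n$. The lens $L_h=(\mathrm{id}+Eh)(L)$ has boundary $\{x+h(x)n(x)\}$.

\subsection{An auxiliary result on regularity}
``Piecewise'' means on each side of $\Gamma$, up to $\Gamma$.

\begin{lemma}\label{lem:reg}
\textup{(a)} The state is piecewise smooth in $\Omega\times[0,T]$. Let $U\subset\Omega$ be open and either contain $\Gamma$ or miss it. Suppose that $w\in L^2(V)$ solves $\cP w=f$ (or $\cP^*w=f$), where $f$ is smooth in $U\times[0,T]$ and flat there at $t=0$ (or $t=T$). Then $w$ is piecewise smooth there and flat at the same end. Its local $C^\ell$ norms are bounded by $\|w\|_{L^2(H^1(U))}$ and local norms of $f$.

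\textup{(b)} For each $\ell$, the fields $u^\Theta,q^\Theta$ are smooth functions of $u_d$ and of small $\Theta\in C^{1,\alpha}$, with values in $C^\ell([0,T];\text{piecewise }C^{1,\alpha}(\cN))$. All derivatives are jointly continuous in $(\Theta,\pi)$.
\end{lemma}
\begin{proof}
(a) Let $\zeta\in C_c^\infty(U)$ be constant near $\Gamma$. Then $\cP(\zeta w)=\zeta f-2\nabla\zeta\cdot B\nabla w-\Delta\zeta\,Bw$. If $w\in H^\ell_+(H^1_{\rm loc})$, the right side is in $H^\ell_+(L^2)$, so $w\in H^{\ell+1}_+(L^2_{\rm loc})$ by Lemma~\ref{lem:lin}. The right side is then in $H^{\ell+1}_+(V^*)$, so $w\in H^{\ell+1}_+(H^1_{\rm loc})$. This gives smoothness in time.

At fixed time we now have an elliptic transmission problem with the extra term $\dv(c^2M\nabla\partial_t^{-1}(\zeta w))$. Elliptic transmission problems satisfy piecewise $H^\ell$ estimates for smooth data \cite[Theorem~4.20]{McL}. They satisfy piecewise $C^{1,\alpha}$ estimates if the coefficients are piecewise $C^\alpha$ and the source is the divergence of a piecewise $C^\alpha$ field \cite{XB}. This includes sources in $L^6$. The extra term is absorbed by a Volterra series, as in Proposition~\ref{prop:wp}. Bootstrapping, first for $u$ and then for $w$, proves (a).

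(b) The state depends smoothly on the data in $C^\infty_+(V\cap L^\infty)$. The adjoint state does so in $H^1_-(L^2)\cap L^2(V)$. Indeed, for small $\varepsilon_0$ the term $2I_\Theta ku^\Theta\dot q$ is a small perturbation of the time-independent operator treated above by the Laplace transform.

Every derivative with respect to $(\Theta,u_d)$ solves the transported linear or adjoint equation with a source $f_0+\dv F_0$. This source is built from derivatives already estimated, and $F_0$ is supported in $\cN$. By induction, the proof of (a) with $\zeta=1$ near $\cN$ bounds all these derivatives locally uniformly in the stated norm. Taylor's formula gives smoothness in that norm. The same estimates applied to differences give continuity in $\pi$.
\end{proof}

The same proof applies to the Dirichlet and Neumann problems for $\cP$ and $\cP^*$ in $L$. Smooth boundary data, flat at the appropriate end, give smooth solutions. We call these \emph{lens fields} and \emph{adjoint lens fields}. Dirichlet data in $C^\infty_\pm(C^{1,\alpha})$ control the solution in $C^\infty_\pm(C^{1,\alpha}(\overline L))$.

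\subsection{Expansion of the cost function}
On $\Gamma$ we use
\[
e=\jp B\nabla_\Gamma u,\qquad m=-\jp{\partial_nu}=\jp BB_f^{-1}\partial_nu_l,\qquad j=B_l^*\partial_nq_l=B_f^*\partial_nq_f,
\]
and we write $e_\xi=e\cdot\xi$. With $q$ fixed, consider the Lagrangian
\[
\cL(\Theta,v)=\|v-u_d\|^2_{L^2(D_T)}+\int_\Omega\langle\rho^*_\Theta,v\rangle\,dx-\int_0^T\mathcal E(\Theta,v)(q)\,dt .
\]
Then $J(\Theta)=\cL(\Theta,u^\Theta)$ and $\partial_v\cL(0,u)=0$, so $J'(0)=\partial_\Theta\cL(0,u)$. Integrate by parts on both sides of $\Gamma$. The volume terms vanish, since fields supported off $\Gamma$ do not move the lens. By the transmission conditions, what remains is $\int_\Gamma G\,\Theta\cdot n$, where
\begin{equation}\label{G}
\begin{aligned}
G=G[q]&=\langle\jp k\partial_t(u^2),q\rangle-\langle\jp B\nabla u_l,\nabla q_f\rangle\\
&=\langle\jp k\partial_t(u^2),q\rangle-\langle e,\nabla_\Gamma q\rangle-\langle m,j\rangle .
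\end{aligned}
\end{equation}
This is the boundary formula of \cite{MNWW}. Its second line makes sense for every adjoint lens field $q$.

\begin{lemma}\label{lem:taylor}
\textup{(a)} For small $\Theta\in C^{1,\alpha}$, the form $J''(\Theta)$ is bounded for the $H^1$ norm. It is continuous in $(\Theta,\pi)$ in the corresponding norm of forms.

\textup{(b)} For small $\Theta\in W^{1,\infty}$,
\[
\big|J(\Theta)-J(0)-J'(0)\Theta-\tfrac12J''(0)[\Theta,\Theta]\big|\le C\|\Theta\|_{W^{1,\infty}}\|\Theta\|_{H^1}^2 .
\]
\end{lemma}
\begin{proof}
All bounds on fields below hold in every $H^\ell_+(V)$.

(a) The derivative $w$ of $u^\Theta$ in a direction $W$ solves the linearized equation with source $-\partial_\Theta\mathcal E\,W$. All time derivatives of $\nabla u^\Theta$ are bounded on $\cN$, so Lemma~\ref{lem:lin} gives $w=O(\|W\|_{H^1})$. Now $J''(\Theta)[W,W]$ is the second derivative in the direction $(W,w)$ of the Lagrangian formed with $q^\Theta$. The terms containing $W$ are integrals over $\cN$, where the fields and their gradients are bounded. The remaining terms are $2\|w\|^2_{L^2(D_T)}$ and $2\int I_\Theta k\langle\partial_t(w^2),q^\Theta\rangle$, which is controlled by $V\subset L^4$. This proves the bound. Continuity follows from Lemmas~\ref{lem:lin} and~\ref{lem:reg}(b).

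(b) Put $a=\|\Theta\|_{W^{1,\infty}}$, $z=u^\Theta-u$ and $\tilde\mu=I_\Theta(1-k(u+u^\Theta))$. Then
\[
\partial_t(\tilde\mu z)-\dv(M_\Theta B\nabla z)=-\mathcal E(\Theta,u).
\]
The right side involves only the unperturbed field, so $z=O(\|\Theta\|_{H^1})$. Let $w$ be the derivative at $0$ in the direction $\Theta$. The functions $M_\Theta-\mathrm{Id}$ and $\tilde\mu-\mu$ are $O(a)$ in $L^\infty$, with all time derivatives. Subtracting the equations for $z$ and $w$ gives $z-w=O(a\|\Theta\|_{H^1})$.

Expand $\cL(\Theta,u+z)$ to second order at $(0,u)$. Since $\cL$ is quadratic in $v$, each term of the remainder has order at least three and contains a factor $\Theta$ or $D\Theta$. Bounding that factor by $a$ gives $O(a\|\Theta\|_{H^1}^2)$. Replacing $z$ by $w$ in the quadratic part costs the same amount.
\end{proof}

In particular, the \emph{shape Hessian} $Q(h)=J''(0)[Eh,Eh]$ is bounded on $H^{1/2}(\Gamma)$. So is the derivative $U':H^{1/2}(\Gamma)\to L^2(D_T)$ of $h\mapsto u(L_h)|_{D_T}$. Formula \eqref{G} gives
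\begin{equation}\label{Uprime}
\int_{D_T}r\,U'h=\int_\Gamma G[q[r]]\,h\qquad(r\in L^2(D_T)).
\end{equation}

\section{Shape Hessian of the cost function}\label{sec:hess}
A smooth lens is \emph{critical} if $G=0$. It is \emph{stable} if, in addition, $Q(h)\ge c_0\|h\|^2_{H^{1/2}}$ for some $c_0>0$.

\subsection{The principal symbol}
For a unit tangent vector $\xi$ at $x\in\Gamma$, define
\begin{equation}\label{sigma}
\sigma(x,\xi)=\langle Ke_\xi,\partial_\xi q\rangle-\langle Km,j\rangle .
\end{equation}
The tangential and normal terms have the same sign in \eqref{G} and opposite signs in \eqref{sigma}. This is what allows $G=0$ and $\sigma>0$ to hold together.

Let $\cG(\Theta,\pi)\in C^\alpha(\Gamma)$ be the first line of \eqref{G} for the lens $F(L)$, composed with $F$. By Lemma~\ref{lem:reg}(b) it is smooth in $\Theta\in C^{1,\alpha}$. Put $Hh=\partial_\Theta\cG(0,\pi)Eh$.

\begin{theorem}\label{thm:symbol}
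At a critical lens, $Q(h)=\int_\Gamma h\,Hh$ and $H=P+H_0$. Here $P$ is a symmetric classical pseudodifferential operator of order one with principal symbol $2|\xi|\,\sigma(x,\xi/|\xi|)$, and $H_0$ is bounded on $C^{1,\alpha}$ and on $L^2$. The lens is stable if and only if $\sigma>0$ everywhere and $Q>0$ on $H^{1/2}\setminus\{0\}$. In that case $H:C^{1,\alpha}\to C^\alpha$ is an isomorphism.
\end{theorem}
\begin{proof}
We use the calculus of pseudodifferential operators on Sobolev and H\"older spaces \cite[Chapters 7 and 13]{Tay}. Let $\Lambda=(1-\Delta_\Gamma)^{1/2}$. The harmonic Dirichlet-to-Neumann maps differ from $\Lambda$ by operators of order zero. Hence, if $v\in C^{1,\alpha}$ and $\Delta v\in C^\alpha$ on one side of $\Gamma$, then
\begin{equation}\label{dtn}
\partial_nv_l-\Lambda v_l\in C^{1,\alpha}(\Gamma),\quad\text{respectively}\quad\partial_nv_f+\Lambda v_f\in C^{1,\alpha}(\Gamma),
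\end{equation}
with the corresponding bounds.

Let $w$ be the derivative of $u^\Theta$ in the direction $\Theta=Eh$. Put $u'=w-\Theta\cdot\nabla u$ on each side, and define $q'$ in the same way. Write $\equiv$ for equality up to terms whose $C^{1,\alpha}(\Gamma)$ norms, with all time derivatives, are $O(\|h\|_{C^{1,\alpha}})$. The derivative of $A_\Theta\nabla u^\Theta$ is $\nabla u'+D^2u\,\Theta$, so
\[
Hh\equiv-\langle\jp B\nabla u'_l,\nabla q_f\rangle-\langle\jp B\nabla u_l,\nabla q'_f\rangle .
\]
On each side $B\Delta u'=\partial_t(\mu u')$ and $B^*\Delta q'=-\mu\dot q'+2ku'\dot q$ near $\Gamma$. Thus \eqref{dtn} applies to both fields. Differentiating the transmission conditions gives
\[
\jp{u'}=mh,\qquad\jp{B\partial_nu'}\equiv e\cdot\nabla_\Gamma h .
\]
The same holds for $q'$ with $B^*$, $e^*=\jp B^*\nabla_\Gamma q$ and $m^*=-\jp{\partial_nq}$. Solving these relations, we find
\[
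\Lambda u'_l\equiv S(e\cdot\nabla_\Gamma h+B_fm\,\Lambda h),\qquad
\Lambda q'_f\equiv S^*(e^*\cdot\nabla_\Gamma h-B_l^*m^*\Lambda h).
\]
Moreover, $\jp B\nabla u_l=e+(B_fm)n$ and $\jp B^*\nabla q_f=e^*+(B_l^*m^*)n$. Therefore $H$ agrees, modulo $\equiv$, with a first-order operator whose symbol for $|\xi|=1$ is
\begin{multline*}
-\langle S(ie_\xi+B_fm),ie^*_\xi+B_l^*m^*\rangle-\langle S(ie_\xi-B_fm),ie^*_\xi-B_l^*m^*\rangle\\
=2\langle Se_\xi,e_\xi^*\rangle-2\langle Sm,B_f^*B_l^*m^*\rangle=2\sigma .
\end{multline*}
In the last step we used $B_f^*B_l^*m^*=\jp B^*j$. The symbol is real and even, so we can choose $P$ real and symmetric.

For smooth $h_1,h_2$, apply \eqref{G} at $L_{sh_1}$ and differentiate in $s$. Since $G=0$, this gives $Q(h_1,h_2)=\int h_2Hh_1$. The identity extends to $C^{1,\alpha}$ by approximation in $C^{1,\alpha'}$ with $\alpha'<\alpha$. So $H_0$ is symmetric and bounded on $C^{1,\alpha}$. As in \cite{Lax}, iterating $\|H_0h\|_{L^2}^2\le\|h\|_{L^2}\|H_0^2h\|_{L^2}$ shows that it is bounded on $L^2$.

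If $\sigma>0$, G\aa rding's inequality gives $Q(h)\ge c_1\|h\|^2_{H^{1/2}}-C\|h\|^2_{L^2}$. Positivity then implies coercivity by compactness. Conversely, testing a coercive $Q$ with localized oscillating functions gives $\sigma>0$. Finally, if $\sigma>0$ then $P+C:C^{1,\alpha}\to C^\alpha$ is invertible for large $C$. Hence $H$ is Fredholm of index zero, and coercivity makes it injective.
\end{proof}

\begin{remark}\label{rem:degenerate}
If $\rho^*=0$ and the target is attained, then $q=0$ and the Hessian is compact, as in \cite{ADK}. There is a second obstruction when the media are proportional and $k_l=k_f$. At a point where $\nabla_\Gamma u$ vanishes for all times, $G=0$ then forces $\sigma=0$. Such a point exists on the axis of a mirror-symmetric planar configuration, and for any single real stationary field.
\end{remark}

\subsection{Dependence on the data}
\begin{proposition}\label{prop:persist}
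Let $L$ be stable for $\pi_0$. For $\pi$ near $\pi_0$, the equation $\cG(Eh,\pi)=0$ has exactly one solution $h(\pi)$ in a fixed small ball of $C^{1,\alpha}$. It depends smoothly on $u_d$ and satisfies
\begin{equation}\label{disp}
\|h(\pi)\|_{C^{1,\alpha}}\le C\|\cG(0,\pi)\|_{C^\alpha}.
\end{equation}
The map $\pi\mapsto h(\pi)$ is continuous into $C^\infty(\Gamma)$, and $L_{h(\pi)}$ is stable for $\pi$.
\end{proposition}
\begin{proof}
The assertions up to \eqref{disp} follow from Theorem~\ref{thm:symbol} and the implicit function theorem.

For smoothness we use Angenent's parameter trick \cite{Ang}. Take finitely many smooth fields, supported in $\cN$ and tangent to $\Gamma$, that span its tangent spaces. Let $\Phi_s$ be the composition of their flows, with $s$ the vector of flow times. The equation
\[
\cG\big(\Phi_s-\mathrm{id}+(E_0h)\,n\circ\Phi_s,\ \pi\big)=0
\]
has a unique small solution $h(s,\pi)$. It is smooth in $s$, with derivatives continuous in $\pi$. The function $h(\pi)\circ\Phi_s$ also solves it, because it parametrizes the same lens. So $h(\pi)\circ\Phi_s=h(s,\pi)$. This proves that $h(\pi)$ is smooth and continuous into $C^\infty$.

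By Lemma~\ref{lem:taylor}(a), the form $h_1\mapsto J''(Eh(\pi))[Eh_1,Eh_1]$ remains coercive. At a critical lens, the second derivative along a smooth path depends only on its normal velocity. Here that velocity is $h_1$ transported to the new interface and multiplied by a smooth positive function. Hence $L_{h(\pi)}$ is stable.
\end{proof}

\subsection{Approximation by spline lenses}
\begin{proposition}\label{prop:spline}
Let $L$ be stable. There are $\delta,C>0$ such that
\begin{equation}\label{growth}
C^{-1}\|h\|^2_{H^{1/2}}\le J(L_h)-J(L)\le C\|h\|^2_{H^{1/2}}\qquad\text{if }\|h\|_{W^{1,\infty}}\le\delta .
\end{equation}
Hence a minimizer $h_*$ of $J(L_h)$ over any subset $\mathcal S$ of this ball satisfies $\|h_*\|_{H^{1/2}}\le C\inf_{\mathcal S}\|h\|_{H^{1/2}}$.

Let $d=2$, and let $\mathcal S$ describe the lenses in the ball whose boundary components are periodic splines of degree $p\ge1$ with $N$ uniform knots. For large $N$,
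\[
\|h_*\|_{H^{1/2}}\le C_pN^{-p-1/2},\qquad J(L_{h_*})-J(L)\le C_pN^{-2p-1}.
\]
For $p=1$ the excess cost is also at least $C^{-1}N^{-3}$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:taylor}(b) gives \eqref{growth} and hence quasi-optimality. A spline quasi-interpolant of a smooth parametrization of $\Gamma$ is a normal graph with $\|h\|_{L^\infty}=O(N^{-p-1})$ and $\|h\|_{W^{1,\infty}}=O(N^{-p})$. Interpolation gives the upper bounds.

For the lower bound, take an arc of $\Gamma$ with curvature bounded away from zero. If $\delta$ is small, then along each edge of a polygon $h''$ has one sign and is bounded away from zero over this arc. An edge of length $l_i$ therefore contributes at least $C^{-1}l_i^4$ to the squared $H^{1/2}$ seminorm. Since at most $N+1$ such pieces cover the arc, the sum is at least $C^{-1}N^{-3}$.
\end{proof}

\section{Existence of stable lenses}\label{sec:exist}
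We first construct fields inside a given lens with $G=0$ and $\sigma>0$. We then produce them approximately from the transducer and from the focal region, and let the lens move to absorb the error.

\subsection{Approximation of lens fields}
\begin{lemma}\label{lem:runge}
Let $L$ be smooth and let $O$ be a sufficiently thin distance neighborhood of $\overline L$.

\textup{(a)} If $\rho^*$ vanishes in $O$, then $q[\rho^*]$ is a limit in $L^2(H^1(O))$ of fields $q[r]$ with $r\in L^2(D_T)$.

\textup{(b)} If $k=0$ and $\rho$ vanishes in $O$, then the state generated by $\rho$ alone is a limit in $L^2(H^1(O))$ of states generated by excitations $g$ alone.
\end{lemma}
\begin{proof}
We start with unique continuation. Let $w$ be smooth, flat at $t=0$, and solve $\cP w=0$ in the fluid near the ball $\{|x|\le R\}$. Suppose it vanishes near $x=0$ for all times. With $\gamma=c_f^2/b_f$ we have $B_f^{-1}=b_f^{-1}(1-\gamma e^{-\gamma t}*)$. Therefore $P_0=\mu\partial_t-b_f\Delta$ satisfies
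\[
|P_0w|\le C(|w|+\partial_t^{-1}|w|).
\]
Extend $w$ by $0$ and $\mu$ by $1$ to $t<0$. Put $\psi=1-(|x|/R)^{2\ell}-t^2/T^2$ and $\varphi=e^{\lambda\psi}$. On an annulus, $\nabla_x\psi\ne0$. For $\lambda$ and then $s$ large, the Carleman estimate \cite[Theorem~3.1]{Yam} states that
\[
s^3\|e^{s\varphi}v\|^2_{L^2}\le C\|e^{s\varphi}P_0v\|^2_{L^2}
\]
for smooth $v$ compactly supported in the annulus times $(-T,T)$.

Take $v=\chi(\psi)w$, with $\chi$ nondecreasing, zero below $\epsilon$ and one above $2\epsilon$. The weight $\chi(\psi)e^{s\varphi}$ is nonincreasing for $t\ge0$. So the weighted norm of $\partial_t^{-1}|w|$ is at most $T\|e^{s\varphi}v\|_{L^2}$, and it can be absorbed. The commutator with the cutoff is supported where $\psi\le2\epsilon$. Letting $s\to\infty$, $\epsilon\to0$ and $\ell\to\infty$ gives $w=0$ in the ball for all times. Chains of balls extend this to connected open subsets of the fluid.

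For (a), let $f\in L^2(H^1(O))^*$ annihilate all $q[r]$, and solve $\cP w=f$. By duality $w=0$ in $D_T$. The set $\Omega\setminus\overline O$ is connected, and $w$ is smooth there by Lemma~\ref{lem:reg}. So $w$ vanishes there, and $f(q[\rho^*])=\int\langle\rho^*,w\rangle=0$. The Hahn--Banach theorem gives the claim.

For (b), solve $\cP^*w=f$ instead. By duality the trace of $w$ on $\Gamma_n$ vanishes. Its flux vanishes there too, so extension by zero across a piece of $\Gamma_n$ gives a solution. We conclude as before, with time reversed.
\end{proof}

\begin{lemma}\label{lem:ext}
Every lens field is the restriction of a solution of $\cP w=\rho$ with a smooth $\rho$ that vanishes on $\overline L$. There are smooth $\rho_\delta$, vanishing within distance $\delta$ of $L$, with $\rho_\delta-\rho=O(\delta^2)$ in every $C^\ell$ norm. The same holds for $\cP^*$. In particular, the fields $q[r]|_L$ with $r\in L^2(D_T)$ are $C^\infty$-dense among the adjoint lens fields.
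\end{lemma}
\begin{proof}
The transmission conditions give Cauchy data on the fluid side. The equation $\Delta w=B_f^{-1}\partial_t(\mu w)$ then determines all higher normal derivatives recursively. By Borel's theorem there is an extension with these derivatives, supported near $\overline L$ and flat at $t=0$. Its residual $\rho$ vanishes to infinite order on $\Gamma$. Cutting $\rho$ off at distance $\delta$ gives $\rho_\delta$. The density statement follows from Lemmas~\ref{lem:runge}(a) and~\ref{lem:reg}(a).
\end{proof}

\subsection{Fields with zero gradient and positive symbol}
\begin{lemma}\label{lem:fields}
Let $k=0$, and let the smooth lens $L$ and the final time be arbitrary. There are a lens field $u$ and an adjoint lens field $q$ with $G[q]=0$ and $\sigma\ge1$. For this $u$, the map $\tilde q\mapsto G[\tilde q]$ from adjoint lens fields to $C^\infty(\Gamma)$ is onto.
\end{lemma}
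\begin{proof}
We first claim that every open time interval $W$ supports a function $\varphi_0\in C_c^\infty(W)$ with this property: the lens field with Dirichlet data $\varphi_0(t)$ has positive normal derivative on all of $\Gamma$ at some time $t_1\in W$.

Let $v_s$ solve $(b_l+c_l^2/s)\Delta v_s=sv_s$ in $L$, with $v_s=1$ on $\Gamma$. For $s\ge1$, comparison and Hopf's lemma give $\partial_nv_s\ge\partial_nv_1>0$. Let $\vartheta$ rise smoothly from $0$ to $1$ inside $W$, before a time $t_0<t_1$. The residual of $\vartheta e^{st}v_s$ in the equation is
\[
\dot\vartheta e^{st}v_s+c_l^2s^{-1}\partial_t^{-1}(\dot\vartheta e^{st})\,\Delta v_s .
\]
This is $O(s^{C_\ell}e^{st_0})$ in $C^\ell$. Hence, for large $s$, the exact solution with data $\vartheta e^{st}$ has positive normal derivative at $t_1$. Cutting off the data after $t_1$ proves the claim.

Choose disjoint open intervals $W_1<W_2<W_3$, compactly contained in the time interval. Take $\varphi_0$ on $W_1$ as above, and its time-reversed analogue $\psi_0$ on $W_3$. Take linearly independent $\varphi_1,\dots,\varphi_d\in C_c^\infty(W_2)$. The operator $K\jp B$ is causal and injective on every $L^2(0,t)$. So there are $\psi_1,\dots,\psi_d\in C_c^\infty(W_2)$ with $\langle K\jp B\varphi_i,\psi_{i'}\rangle=\delta_{ii'}$. Prescribe
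\[
u|_\Gamma=\varphi_0(t)+\sum_ix_i\varphi_i(t),\qquad q|_\Gamma=\psi_0(t)+\sum_ix_i\psi_i(t).
\]
Then $\nabla_\Gamma q$ is supported in $W_2$, and $\langle Ke_\xi,\partial_\xi q\rangle=|\xi|^2=1$. For every $x\in\Gamma$, the function $j(x,\cdot)$ is not identically zero on $W_3$, and it vanishes afterwards.

Now add to $u$ a lens field with Neumann data $a(x,t)$ supported in $\overline{W_3}$. By causality this does not change the tangential terms of \eqref{G} and \eqref{sigma}. With $f=(\jp BB_f^{-1})^*j$, it changes $\langle m,j\rangle$ by $\langle a,f\rangle$ and $\langle Km,j\rangle$ by $\langle a,K^*f\rangle$. By injectivity, $f(x,\cdot)\not\equiv0$ on $W_3$.

If the media are not proportional, then $f(x,\cdot)$ and $K^*f(x,\cdot)$ are linearly independent on $W_3$. Invert their Gram matrix, formed with a smooth weight that is positive exactly on $W_3$. This gives a smooth $a$ for which $G=0$ and $\langle Km,j\rangle=0$. Then $\sigma=1$.

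If the media are proportional, we choose $a$ in the same way so that $G=0$. Then $K\langle m,j\rangle=-K\langle e,\nabla_\Gamma q\rangle=-(d-1)$, and $\sigma=d$.

Finally, $e=0$ until the end of $W_1$, and $m(x,\cdot)\not\equiv0$ on $W_1$. Let the smooth weight $\omega(t)$ be positive exactly on $W_1$. For $\gamma\in C^\infty(\Gamma)$, the adjoint lens field with flux $-\gamma\,\omega m/\langle\omega m,m\rangle$ vanishes after $W_1$ and has $G=\gamma$.
\end{proof}

\subsection{Density of stable lenses}
We can now prove the first main result.

\begin{theorem}\label{thm:dense}
Let $\rho=\rho^*=0$, and let $\mathcal U$ be a nonempty open set of smooth lenses. For an open and dense set of admissible excitations, there are $L\in\mathcal U$ and $u_d\in L^2(D_T)$ such that $L$ is stable for every target
\[
u(L)+s\,(u_d-u(L)),\qquad0<s\le1 .
\]
Each of these targets has an $L^2$ neighborhood in which every target admits a stable lens in $\mathcal U$.

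Consequently, for a residual set of admissible excitations, the lenses that are stable for some target are dense among all smooth lenses.
\end{theorem}
\begin{proof}
Suppose $L$ is stable for $u_d$. Up to a constant, the cost for the target with parameter $s$ is $sJ+(1-s)\|u-u(L)\|^2$. So $L$ is stable for that target too. The two openness assertions follow from Proposition~\ref{prop:persist}. The last assertion follows by letting $\mathcal U$ run through a countable base.

It remains to prove density in $g$. A short delay changes an excitation only slightly. So we may start from an admissible $g_0$ that vanishes on $[0,\tau]$ for some $0<\tau<T$. In Steps 1--3 the final time is $\tau$ and $k=0$. Fix $L_0\in\mathcal U$.

\emph{Step 1: artificial sources.} Take $u,q$ from Lemma~\ref{lem:fields} and their sources $\rho,\rho^*$ from Lemma~\ref{lem:ext}. Use the data $g=0$, $\rho$, $s\rho^*$ and the target $y=u|_D$. The adjoint state is $sq$, so $L_0$ is critical. Its Hessian is
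\[
Q_s(h)=sQ_1(h)+2(1-s)\|U'h\|^2 ,
\]
and $Q_1(h)\ge c_1\|h\|_{H^{1/2}}^2-C\|h\|_{L^2}^2$ by Theorem~\ref{thm:symbol}.

If $U'h=0$, then \eqref{Uprime} and Lemma~\ref{lem:ext} show that $h$ is orthogonal to every $G[\tilde q]$. Thus $h=0$ by Lemma~\ref{lem:fields}. Since $H^{1/2}$ embeds compactly in $L^2$, it follows that $C\|h\|_{L^2}^2\le\frac{c_1}2\|h\|^2_{H^{1/2}}+C'\|U'h\|^2$. So $L_0$ is stable for small $s>0$. Fix such an $s$ and absorb it into $\rho^*$.

\emph{Step 2: moving the sources off the lens.} Replace $\rho,\rho^*$ by $\rho_\delta,\rho_\delta^*$. The fields depend linearly on the data, so $\cG(0,\pi)=O(\delta^2)$. For small $\delta$, Proposition~\ref{prop:persist} gives a stable lens $L_1\in\mathcal U$ whose boundary has moved by $O(\delta^2)$. The new sources vanish within distance $\delta$ of $L_0$, and hence in a neighborhood $O$ of $\overline{L_1}$. We rename them $\rho,\rho^*$.

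\emph{Step 3: removing the sources.} Write $u(L;\rho)$, $u(L;g)$ and $q(L;r)$ for the fields generated by one source. Lemma~\ref{lem:runge} gives $g_i$ and $r_i\in L^2(D_\tau)$ such that
\[
v_i=u(L_1;g_i)-u(L_1;\rho)\to0,\qquad v_i^*=q(L_1;r_i)-q(L_1;\rho^*)\to0
\]
in $L^2(H^1(O))$. These functions solve homogeneous equations in $O$. Let $\zeta\in C_c^\infty(O)$ equal one near $\overline{L_1}$. By Lemma~\ref{lem:reg}(a),
\[
\rho_i=\rho+\cP(\zeta v_i)\to\rho,\qquad\rho_i^*=\rho^*+\cP^*(\zeta v_i^*)\to\rho^*\qquad\text{in }C^\infty .
\]
For large $i$, the problem with data $(\rho_i,\rho_i^*,y)$ therefore has a stable lens in $\mathcal U$ close to $L_1$.

For every lens $L$ close to $L_1$, the operator $\cP$ is unchanged on the support of $1-\zeta$. Hence
\[
u(L;g_i)=u(L;\rho_i)+(1-\zeta)v_i,\qquad q(L;r_i)=q(L;\rho_i^*)+(1-\zeta)v_i^* .
\]
By duality and the second identity, $\int\langle\rho_i^*-r_i,u(L;\rho_i)\rangle\,dx$ does not depend on $L$. Up to a constant, the cost for $(\rho_i,\rho_i^*,y)$ is thus
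\[
\|u(L;g_i)-y_i\|^2_{L^2(D_\tau)},\qquad y_i=y+v_i|_D-\tfrac12r_i .
\]
So the linear problem on $(0,\tau)$ with excitation $g_i$ and target $y_i$ has a stable lens in $\mathcal U$. Fix this $i$.

\emph{Step 4: the nonlinearity and the full time interval.} By Proposition~\ref{prop:persist}, there is still a stable lens $L\in\mathcal U$ when the nonlinearity coefficient is $\epsilon k$ with $\epsilon>0$ small. Multiplying the state by $\epsilon$ shows that $L$ is stable on $(0,\tau)$ for the coefficient $k$, the excitation $\epsilon g_i$ and the target $\epsilon y_i$.

Extend $g_i$ smoothly to $[0,T]$ and put $g=g_0+\epsilon g_i$. Let $u_d=\epsilon y_i$ for $t<\tau$, and let $u_d$ be the nonlinear state of $L$ with excitation $g$ for $t>\tau$. By causality, the part of the cost over $(0,\tau)$ is the one just considered. The part over $(\tau,T)$ is nonnegative and vanishes at $L$. Hence $L$ is stable. Since $g\to g_0$ as $\epsilon\to0$, the proof is complete.
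\end{proof}

\section{Generic suboptimality of stable lenses}\label{sec:rough}
In this section $\rho=\rho^*=0$. For $x$ on the fluid side near $\Gamma$ and a unit vector $\nu$, put
\[
\mathcal T(x,\nu)=\langle\jp k\partial_t(u^2),q\rangle-\langle\jp B\nabla u,\nabla q\rangle+\langle\jp B^2B_l^{-1}\partial_\nu u,\partial_\nu q\rangle .
\]
We will see that this is the cost per unit volume of a thin flake of lens material with normal $\nu$. On $\Gamma$ we have $\jp BB_l^{-1}\partial_nu_f=m$. It follows that $\mathcal T(x,n)=G(x)$, and that the spherical gradient of $\mathcal T(x,\cdot)$ at $n$ is
\begin{equation}\label{R}
R=R[q]=\langle\jp BB_l^{-1}B_f^{-1}e,j\rangle+\langle\jp Bm,\nabla_\Gamma q\rangle .
\end{equation}
The equation $R=0$ is the counterpart of the roughening condition of \cite{GT}.

\begin{lemma}\label{lem:flake}
Let $L$ be critical and let $O$ be an open ball. If $R\not\equiv0$ on $\Gamma\cap O$, there is a smooth diffeomorphism $\Phi$, equal to the identity outside $O\cap\cN$, with $J(\Phi(L))<J(L)$.
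\end{lemma}
\begin{proof}
Take $x_0\in\Gamma\cap O$ with $R(x_0)\neq0$. Since $\mathcal T(x_0,n)=0$, there is $\nu$ with $\mathcal T(x_0,\nu)<0$. Then $\mathcal T(\cdot,\nu)<0$ near a fluid point $x_1$ close to $x_0$. Write $x=x_1+x'+s\nu$ with $x'\perp\nu$. Let $\theta(x')\ge0$ be smooth and positive exactly on a small ball. Add the flake $Z=\{0<s<\delta\theta(x')\}$ to the lens, and mark the new quantities by $\delta$.

With $\mu_\delta=1-k_\delta(u+u_\delta)$, the difference $z=u_\delta-u$ solves
\begin{equation}\label{flake}
\partial_t(\mu_\delta z)-\dv(B_\delta\nabla z)=\chi_Z\jp k\partial_t(u^2)+\dv(\chi_Z\jp B\nabla u).
\end{equation}
By Proposition~\ref{prop:wp}, Lemma~\ref{lem:lin} applies uniformly in $\delta$.

Put $\omega=-\jp BB_l^{-1}\partial_\nu u$ and $z_0=\zeta\omega\min(s_+,\delta\theta)$. Here $\zeta$ is a fixed cutoff in the fluid that equals one near the flake. Then $z_0=O(\delta)$ and $\nabla z_0=\chi_Z\omega\nu+O(\delta)$ uniformly. Up to $O(\delta)$, the source in the equation for $z-z_0$ is
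\[
\chi_Z\jp k\partial_t(u^2)+\dv(\chi_ZY),\qquad Y=\jp B(\nabla u-\nu\partial_\nu u)\perp\nu .
\]
The trace theorem gives $\int_Z|\phi|\le C\delta\|\phi\|_V$, and
\[
\int_ZY\cdot\nabla\phi=-\int_Z\phi\dv Y-\delta\int(\phi\,Y)|_{s=\delta\theta}\cdot\nabla\theta\,dx'=O(\delta)\|\phi\|_V .
\]
The same holds for all time derivatives. Hence $z-z_0=O(\delta)$ in every $H^\ell_+(V)$, and $z=O(\delta)$ in $L^\infty(L^4)$.

Test \eqref{flake} with $q$ and use the adjoint equation. This gives
\begin{multline*}
J(L\cup Z)-J(L)=\int_Z\big(\langle\jp k\partial_t(u^2),q\rangle-\langle\jp B\nabla(u+z),\nabla q\rangle\big)\,dx\\
+\int_\Omega\langle(\mu_\delta-\mu)z,\dot q\rangle\,dx+\|z\|^2_{L^2(D_T)} .
\end{multline*}
Here $\mu_\delta-\mu=-kz-\jp k\chi_Z(u+u_\delta)$, $\dot q\in L^2(L^2)$, and $q$ is smooth near $Z$. The right side is therefore $\int_Z\mathcal T(x,\nu)\,dx+O(\delta^{3/2})$, which is negative for small $\delta$.

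The analogue of \eqref{flake} for two arbitrary lenses shows that $J$ is continuous under convergence of lenses in measure. So we may replace $Z$ by a smooth cell of almost full measure in it, and join this cell to $L$ by a thin smooth neck near $x_0$. The result is the image of $L$ under a diffeomorphism supported near $x_0$.
\end{proof}

Our second main result says that the hypothesis of this lemma holds generically, at all stable lenses simultaneously.

\begin{theorem}\label{thm:rough}
Fix any admissible excitation. There is a residual set of targets in $L^2(D_T)$ with the following property. Let $L$ be stable for such a target, let $x_0\in\Gamma$, and assume one of these conditions:
\begin{enumerate}
\item[(i)] $c_l^2/b_l\ne c_f^2/b_f$;
\item[(ii)] $\partial_nu_l(x_0,\cdot)$ and some tangential derivative $\partial_\xi u(x_0,\cdot)$ are linearly independent functions of time.
\end{enumerate}
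Then every ball around $x_0$ supports a smooth diffeomorphism $\Phi$ such that $\Phi(L)$ is a smooth lens and $J(\Phi(L))<J(L)$.
\end{theorem}
\begin{proof}
The pairs $(L,u_d)$ with $L$ stable lie in a second countable space. They are therefore covered by countably many of the branches $u_d\mapsto L(u_d)$ of Proposition~\ref{prop:persist}. Fix a branch and a ball $O$ with rational center and radius. The targets for which the interface has a point in $O$ satisfying (i) or (ii) form an open set. Within it, the targets with $R=0$ on $\Gamma\cap O$ form a relatively closed set. By Lemma~\ref{lem:flake} and Baire's theorem, it suffices to show that this last set has no interior point.

Suppose it has one. Take the corresponding lens as the reference lens. Let $x_0\in\Gamma\cap O$ satisfy (i) or (ii), and let $\Sigma\Subset\Gamma\cap O$ be a patch around it. Let $\mathcal R(h,u_d)\in C^\alpha(\Gamma;\mathbb R^d)$ be the field \eqref{R} of $L_h$, pulled back to $\Gamma$. It is smooth in $(h,u_d)$ by Lemma~\ref{lem:reg}(b).

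Differentiate $\cG=0$ and $\mathcal R|_\Sigma=0$ along the branch, with the target moving in the direction $-r/2$. If $h'$ is the velocity of the lens, then
\[
Hh'+G[q[r]]=0\ \text{ on }\Gamma,\qquad\partial_h\mathcal R\,h'+R[q[r]]=0\ \text{ on }\Sigma .
\]
Since $H$ is invertible,
\begin{equation}\label{RG}
\|R[\tilde q]\|_{C^\alpha(\Sigma)}\le C\|G[\tilde q]\|_{C^\alpha(\Gamma)}
\end{equation}
for $\tilde q=q[r]$, with $C$ independent of $r$. By Lemma~\ref{lem:ext}, this extends to all adjoint lens fields, and then to complex ones.

Let $\xi$ be a unit tangent vector at $x_0$, chosen as in (ii) if (i) fails. Take a smooth real $\varphi$ with $\nabla_\Gamma\varphi(x_0)=\xi$, a cutoff $a$ near $x_0$, and a complex $\psi\in C_c^\infty(0,T)$. Let $q_\lambda$ have Dirichlet data $ae^{i\lambda\varphi}\psi(t)$. For $0<\alpha'<\alpha$, it is $O(\lambda^{1+\alpha'})$ in $C^{1,\alpha'}(\overline L)$, with all time derivatives. By \eqref{dtn} with exponent $\alpha'$,
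\[
\partial_nq_\lambda=\lambda|\nabla_\Gamma\varphi|\,q_\lambda+o(\lambda^{1+\alpha})\quad\text{in }C^\alpha(\Gamma).
\]
Up to errors of the same size,
\begin{align*}
G[q_\lambda]&=-\lambda ae^{i\lambda\varphi}\big\langle ie\cdot\nabla_\Gamma\varphi+|\nabla_\Gamma\varphi|B_lm,\psi\big\rangle,\\
R[q_\lambda]&=\lambda ae^{i\lambda\varphi}\big\langle|\nabla_\Gamma\varphi|\jp BB_f^{-1}e+i\jp Bm\,\nabla_\Gamma\varphi,\psi\big\rangle .
\end{align*}
For smooth $f$ supported near $x_0$, the quantity $\lambda^{-\alpha}\|fe^{i\lambda\varphi}\|_{C^\alpha}$ is comparable to $\sup|f|$ as $\lambda\to\infty$, with constants independent of $f$. Insert the expansions into \eqref{RG}, let $\lambda\to\infty$, and shrink the support of $a$. With $\tilde m=B_fm$, we obtain at $x_0$
\[
|\langle(\kappa-1)(e_\xi+i\tilde m),\psi\rangle|\le C|\langle ie_\xi+\kappa\tilde m,\psi\rangle|\qquad\text{for all }\psi .
\]
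Hence $(\kappa-1)(e_\xi+i\tilde m)=z(ie_\xi+\kappa\tilde m)$ for some $z\in\mathbb C$. Write $z=z_1+i(1+z_2)$ with $z_1,z_2$ real. The functions $e_\xi$ and $\tilde m$ are real, so
\begin{equation}\label{alg}
(\kappa+z_2)e_\xi=z_1\kappa\tilde m,\qquad z_1e_\xi=-(1+z_2\kappa)\tilde m .
\end{equation}
Thus both functions are annihilated by
\[
z_2\kappa^2+(1+z_1^2+z_2^2)\kappa+z_2 ,
\]
which is a nonzero polynomial in $\kappa$.

In case (i), $\kappa$ has no eigenvalue, so $e_\xi=m=0$ at $x_0$. Then $\sigma(x_0,\xi)=0$, which contradicts Theorem~\ref{thm:symbol}. If (i) fails, then $\kappa\ne1$ is a positive number, and $e_\xi,\tilde m$ are independent by (ii). Now \eqref{alg} gives $z_2=-\kappa$ and $\kappa^2=1$, again a contradiction.
\end{proof}

\begin{remark}
The improving deformations are small in the Hausdorff distance but not in $W^{1,\infty}$, so there is no conflict with \eqref{growth}. A fixed uniform Lipschitz constraint, as in \cite{MNWW}, may exclude them. Under the hypotheses of Theorem~\ref{thm:rough}, the stable lens is not globally optimal once that constraint is loose enough.
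\end{remark}

\section{Conclusion and outlook}
For small generic excitations, the unregularized lens problem has stable local minimizers near every smooth shape, for open sets of targets. Positivity of the symbol \eqref{sigma}, which stability requires, can be tested with the fields already computed for the shape gradient. Near a stable planar lens, the excess cost is of order $N^{-3}$ for linear splines and at most of order $N^{-5}$ for quadratic ones. When $c^2/b$ differs between the media, these minimizers are generically not global.

Our results are qualitative. The density proof adds a weak precursor to the given pulse, and the constants are not uniform as $b\to0$. We do not claim stability for the particular symmetric lenses with corners computed in \cite{MNWW}; see Remark~\ref{rem:degenerate}. It remains open whether a generic target can have a smooth global minimizer with degenerate Hessian. It would also be useful to include the discretization of the state in Proposition~\ref{prop:spline}.

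\end{document}
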